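# Monotone Vector Fields without Resolvents and a Characterization of Euclidean Buildings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the monotone vector fields that Kumam and Chaipunya define on Hadamard spaces through quasilinearization, and ask whether a maximal one with full domain has everywhere defined resolvents. Let $X$ be a finite-dimensional Hadamard manifold, or a geodesically complete, locally finite CAT(0) complex with finitely many shapes of Euclidean or of hyperbolic cells. We prove that the answer is affirmative on $X$ if and only if $X$ is a Euclidean building. On every other such space we construct a maximally monotone vector field with full domain, and a point at which its resolvent is undefined for every step size. On every non-flat Hadamard manifold we also construct a coercive maximally monotone vector field with full domain and no zero.

## 1. Introduction

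The equilibrium problem for a bifunction $F:X\times X\to\mathbb R$ asks for a point $\bar x$ with $F(\bar x,y)\ge0$ for all $y\in X$. Kumam and Chaipunya [9] developed existence theorems and proximal algorithms for it in Hadamard spaces. Their last convergence result [9, Corollary 7.8] concerns a monotone vector field $A$ with $\operatorname{dom}A=X$. It assumes the *surjectivity condition*, that all resolvents of $A$ are everywhere defined. They ask whether the corresponding assumption on bifunctions can be improved [9, Question 1]. The natural candidate is maximal monotonicity, which is equivalent to surjectivity in Hilbert spaces by Minty's theorem [11].

Whether Minty's theorem survives in Hadamard spaces was asked in [6, 8]. Chaipunya [4] recently gave a counterexample on a tripod, using a constant operator with values in the dual space $X^*$. That operator is not a vector field in the sense of [9], where the values at $x$ must be vectors issuing from $x$. For a different notion of monotonicity, defined by angles [5], Minty's theorem for fields with full domain is known on Hadamard manifolds [10] and on some further spaces [4]. We deal only with the notion of [9].

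In this paper we determine when maximality can replace the surjectivity condition, for Hadamard manifolds and for geodesically complete, locally finite complexes with finitely many shapes. Within this class, each of the following properties characterizes Euclidean buildings (Theorem 6.1):

- maximally monotone vector fields with full domain satisfy the surjectivity condition;
- their zero sets are convex;
- functions with a subgradient at every point are convex.

Thus the assumption can be replaced on the tripod and on locally finite Bruhat–Tits buildings. It cannot be replaced on the hyperbolic plane, or on five Euclidean quadrants glued cyclically around a point. On non-flat Hadamard manifolds even the existence of zeros fails under the coercivity condition of [9] (Theorem 4.1). The link with buildings rests on the metric characterization of Charney and Lytchak [7].

Section 2 collects the tools. Sections 3 and 4 contain the counterexamples, and Section 5 proves the positive results on buildings. Section 6 combines them, and shows that both the full domain and the restriction to vector fields are needed.

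## 2. Preliminaries and Auxiliaries

### 2.1. Vector fields and resolvents

Throughout, $(X,\rho)$ is an Hadamard space with more than one point, and $B(p,r)$ is a closed ball. The geodesic $\gamma_{x,y}:[0,1]\to X$ from $x$ to $y$ has image $[x,y]$ and satisfies
$$\rho^2(u,\gamma_{x,y}(t))\le(1-t)\rho^2(u,x)+t\rho^2(u,y)-t(1-t)\rho^2(x,y).\tag{CN}$$
The space is *flat* if (CN) is always an equality. It is *geodesically complete* if every nonconstant geodesic extends to a line.

The quasilinearization [2] is
$$\langle\overrightarrow{uv},\overrightarrow{xy}\rangle:=\tfrac12\big[\rho^2(u,y)+\rho^2(v,x)-\rho^2(u,x)-\rho^2(v,y)\big].$$
The dual space $X^*$ [1] consists of the symbols $s\overrightarrow{uv}$ with $s\in\mathbb R$, two being identified when they have the same pairing with every $\overrightarrow{xy}$. Following [9], put $T_xX:=\{s\overrightarrow{xu}: s\ge0,\ u\in X\}$. For $\xi=s\overrightarrow{xu}\in T_xX$ write $|\xi|:=s\rho(x,u)$. The Cauchy–Schwarz inequality [2] and (CN) give, respectively,
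$$|\langle\xi,\overrightarrow{xy}\rangle-\langle\xi,\overrightarrow{xy'}\rangle|\le|\xi|\,\rho(y,y'),\tag{2.1}$$
$$t\langle\xi,\overrightarrow{xy}\rangle\le\langle\xi,\overrightarrow{x\,\gamma_{x,y}(t)}\rangle,\qquad t\in[0,1].\tag{2.2}$$

An operator $A:X\rightrightarrows X^*$ is *monotone* if
$$\langle\xi,\overrightarrow{xy}\rangle+\langle\eta,\overrightarrow{yx}\rangle\le0\qquad\text{whenever }\xi\in A(x),\ \eta\in A(y).$$
It is a *vector field* if $A(x)\subset T_xX$ for all $x$. Maximality of a monotone vector field is understood among vector fields. Maximal extensions exist by Zorn's lemma. The *resolvents* are
$$R_{\mu A}(w):=\{z\in X:\mu^{-1}\overrightarrow{zw}\in A(z)\},\qquad\mu>0,$$
and the surjectivity condition says that these sets are never empty.

For a monotone vector field with full domain, $F_A(x,y):=\sup_{\xi\in A(x)}\langle\xi,\overrightarrow{xy}\rangle$ is a finite monotone bifunction. If $A$ is maximal, the resolvent of $\mu F_A$ is $R_{\mu A}$ [9, Proposition 6.4]. The *subdifferential* of an arbitrary function $g:X\to\mathbb R$ is the monotone vector field
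$$\partial g(x):=\{\xi\in T_xX: g(y)\ge g(x)+\langle\xi,\overrightarrow{xy}\rangle\text{ for all }y\in X\}.$$

**Lemma 2.1.** *Let $x\ne p$, and let $u$ satisfy $x\in[p,u]$ and $\rho(x,u)=1$. Then $\zeta_x:=\overrightarrow{xu}$ is a subgradient of $\rho(p,\cdot)$ at $x$.*

*Proof.* Put $d=\rho(p,x)$. By (CN) on $[p,u]$, followed by $\rho(x,y)\ge|\rho(p,y)-d|$,
$$2d\langle\zeta_x,\overrightarrow{xy}\rangle\le\rho^2(p,y)-\rho^2(x,y)-d^2\le2d(\rho(p,y)-d).\qquad\square$$

**Lemma 2.2.** *Let $A:X\rightrightarrows X^*$ be monotone, let $x_1,x_2\in A^{-1}\mathbf0$, and let $w\in[x_1,x_2]$.*

1. *If $R_{\mu A}(w)\ne\varnothing$ for some $\mu>0$, then $\mathbf0\in A(w)$.*
2. *If $\langle\eta,\overrightarrow{yw}\rangle>0$ for some $y$ and $\eta\in A(y)$, then $\mathbf0\notin A(w)$, and $R_{\mu A}(w)=\varnothing$ for all $\mu>0$.*

*Proof.* For $z\in R_{\mu A}(w)$, monotonicity gives $\rho^2(z,w)+\rho^2(z,x_i)\le\rho^2(w,x_i)$. If $z\ne w$, then $\rho(x_1,z)+\rho(z,x_2)<\rho(x_1,x_2)$, which is impossible. This proves (1), and (2) follows from (1) and monotonicity. $\square$

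The *barycenter* of points $y_1,\dots,y_m$ with probability weights $\lambda_i$ is the minimizer $z$ of $\sum\lambda_i\rho^2(\cdot,y_i)$. We use three facts from [14]. The barycenter depends continuously on the weights. Jensen's inequality $D(z)\le\sum\lambda_iD(y_i)$ holds for continuous convex $D$. Finally, the variance inequality holds, which in our notation reads
$$\textstyle\sum_i\lambda_i\langle\overrightarrow{zw},\overrightarrow{zy_i}\rangle\le0,\qquad w\in X.\tag{2.3}$$

### 2.2. Polyhedral spaces and buildings

Manifolds are smooth and finite-dimensional. A *polyhedral space* will mean a geodesically complete Hadamard space that is a locally finite complex with finitely many isometry types of cells, all of one constant curvature $\kappa\le0$ [3, I.7]. Such a space is proper. After subdivision we may assume that its cells are simplices.

The link $L$ of a cell carries its intrinsic distance $d$, which is infinite between different components. It is CAT(1) and has no free faces. Hence every non-isolated point of $L$ is the origin of a geodesic of length $\pi$, and every shorter nonconstant geodesic extends to one of length $\pi$ [3, II.5].

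**Definition 2.3.** Let $X$ be an Hadamard manifold or a polyhedral space, of dimension $n$. An *apartment* is a subset isometric to $\mathbb R^n$. We call $X$ a *Euclidean building* if any two points lie in an apartment.

The only manifold with this property is $\mathbb R^n$, which is also a polyhedral space.

Charney and Lytchak [7, Introduction] prove the following. Suppose that a piecewise Euclidean CAT(0) complex has dimension $n\ge2$, every $(n-1)$-cell lies in at least two $n$-cells, links of positive dimension are connected, and one-dimensional links have diameter $\pi$. Then it is a product of irreducible Euclidean buildings in the classical sense, cones over spherical buildings, trees and a Euclidean space. A geodesically complete product of this kind satisfies Definition 2.3.

**Lemma 2.4.** *Let $X$ be a polyhedral space with Euclidean cells that is not a building. Then the link of some cell contains points $\alpha_1,\alpha_2$ such that $d(\alpha_1,\alpha_2)>\pi$ and $\alpha_1$ is not isolated.*

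*Proof.* Geodesically complete trees are buildings, so $n\ge2$. Suppose that the conclusion fails. Then all links of positive dimension are connected and have diameter exactly $\pi$.

A connected complex whose links of positive dimension are connected has all its maximal cells of the same dimension. Indeed, by induction this holds for each vertex link, hence at each vertex, and hence everywhere. Since $X$ has no free faces, every $(n-1)$-cell therefore lies in at least two $n$-cells. The theorem just quoted gives a contradiction. $\square$

In a building, we call the $n$-cells *chambers* and their interior points *regular*.

**Lemma 2.5.** *Let $X$ be a Euclidean building.*

1. *Each apartment is a union of chambers, and any two chambers lie in an apartment.*
2. *If a chamber $\sigma$ lies in an apartment $E$ and $u\in X$, then some $a\in E$ satisfies $\rho(u,y)=|y-a|$ for all $y\in\sigma$.*
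3. *For $\xi\in T_xX$, the function $y\mapsto\langle\xi,\overrightarrow{xy}\rangle$ is affine on each chamber.*

*Proof.* The set $E\cap\operatorname{int}\sigma$ is closed in $\operatorname{int}\sigma$, and it is open there by invariance of domain. So $E$ contains each chamber whose interior it meets. The $(n-1)$-skeleton is nowhere dense in $E$, and (1) follows.

For (2), take an apartment $E'$ containing $u$ and $\sigma$, and map $u$ by the isometry $E'\to E$ that fixes $\sigma$. By (2), the function $\rho^2(x,\cdot)-\rho^2(u,\cdot)$ is affine on $\sigma$, which gives (3). $\square$

## 3. Vector Fields without Resolvents

In this section $X$ is geodesically complete. We look for a function that decreases in both directions along a geodesic and nevertheless has a subgradient everywhere.

### 3.1. Saddles

Consider a ball $B=B(p,r)$, a number $M>0$, a function $h:B\to\mathbb R$ and vectors $\xi_x\in T_xX$ such that
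$$h(p)=0,\qquad|\xi_x|\le M,\qquad h(y)\ge h(x)+\langle\xi_x,\overrightarrow{xy}\rangle\quad\text{for all }x,y\in B.\tag{3.1}$$
Put $k:=3M\rho(p,\cdot)-2Mr$. Let $\tilde h:=\max\{h,k\}$ on $B$, and $\tilde h:=k$ elsewhere. Let $\tilde\xi_x:=\xi_x$ if $x\in B$ and $h(x)\ge k(x)$. Otherwise let $\tilde\xi_x:=3M\zeta_x$, with $\zeta_x$ as in Lemma 2.1.

**Lemma 3.1.** *We have $h\ge k$ on $B(p,r/2)$, and $\tilde\xi_x\in\partial\tilde h(x)$ for every $x\in X$. In particular, $\tilde h$ is $3M$-Lipschitz.*

*Proof.* By (3.1) and (2.1), $h\ge-M\rho(p,\cdot)$, which gives the first assertion. In the second case of the definition of $\tilde\xi_x$ we have $\tilde h(x)=k(x)$ and $\tilde h\ge k$, so Lemma 2.1 applies. In the first case, the subgradient inequality for $y\in B$ follows from (3.1). For $y\notin B$,
$$h(x)+\langle\xi_x,\overrightarrow{xy}\rangle\le h(x)+\langle\xi_x,\overrightarrow{xp}\rangle+M\rho(p,y)\le M\rho(p,y)\le k(y).\qquad\square$$

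**Definition 3.2.** Data satisfying (3.1) form a *saddle* at $p$ if there is a unit speed geodesic $c:[-r,r]\to B$ with $c(0)=p$ such that:

- (S1) $h(c(t))<0$ for $t\ne0$;
- (S2) for each $t\in(0,r]$ there is $t'\in[0,t)$ with $\langle\xi_{c(t)},\overrightarrow{c(t)c(t')}\rangle>0$.

**Proposition 3.3.** *Suppose that $X$ has a saddle. Then there are a nonconvex Lipschitz function $g$ with $\operatorname{dom}\partial g=X$ and a point $w$ such that every monotone extension $A$ of $\partial g$ has a nonconvex zero set and satisfies $R_{\mu A}(w)=\varnothing$ for all $\mu>0$.*

*Proof.* Put $x_1=c(-r/2)$, $x_2=c(r/2)$ and $m=\max\{h(x_1),h(x_2)\}<0$. Define $g:=\max\{\tilde h,m\}$. Then $\mathbf0\in\partial g(x)$ where $g(x)=m$, and $\tilde\xi_x\in\partial g(x)$ elsewhere. Since $g(x_1)=g(x_2)=m<g(p)$, the function is not convex.

For small $t>0$ we have $h(c(t))>m$, so $\xi_{c(t)}\in\partial g(c(t))$. Take $w=c(t')$ from (S2) and apply Lemma 2.2(2). $\square$

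### 3.2. Points of negative curvature

Suppose that a ball $B(p,3\ell)$ is isometric to a ball of radius $3\ell$ centered at the image of $p$ in an Hadamard manifold. Suppose also that $e_1,\dots,e_n$ is an orthonormal basis at $p$ such that the plane of $e_1,e_2$ has negative sectional curvature. We use the corresponding normal coordinates $v=(v_1,\dots,v_n)$. Hessians are regarded as quadratic forms, and we put $I(v)=|v|^2$ and $q(v)=|v|^2-v_2^2$.

For a smooth function $\phi$ near $p$, define
$$\xi^\phi_x:=\ell^{-1}\overrightarrow{xu},\qquad u=\exp_x(\ell\nabla\phi(x)).$$
The function $y\mapsto\langle\xi_x^\phi,\overrightarrow{xy}\rangle$ vanishes at $x$ and has gradient $\nabla\phi(x)$ there.

**Lemma 3.4.** *There is $\delta>0$ with the following property. If $\nabla\phi(p)=\pm e_1$ and $\operatorname{Hess}\phi(p)\ge q-2\delta I$, then for all $x,y$ in a sufficiently small ball about $p$,*
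$$\phi(y)\ge\phi(x)+\langle\xi^\phi_x,\overrightarrow{xy}\rangle+2\delta\rho^2(x,y).\tag{3.2}$$

*Proof.* Let $H_\pm$ be the Hessian at $p$ of $\frac12\rho^2(\exp_p(\pm\ell e_1),\cdot)$. By (CN), $H_\pm\ge I$. Let $\gamma$ be the unit speed geodesic from $\exp_p(\pm\ell e_1)$ to $p$, and let $J$ be the Jacobi field along it with $J(0)=0$ and $J(\ell)=e_2$. Then
$$H_\pm(e_2)=\ell\int_0^\ell\big(|J'|^2-\sec(J,\dot\gamma)|J|^2\big)\,dt>1,$$
because $\ell\int|J'|^2\ge1$, while the curvature is nonpositive throughout and negative near $p$. Since $q$ vanishes only on $\mathbb Re_2$, we can choose $\delta>0$ with
$$q+\ell^{-1}(H_\pm-I)\ge8\delta I.$$

Let $\Psi(x,y)$ be the left side of (3.2) minus the right side. It is smooth, and it vanishes on the diagonal together with its gradient in $y$. Its Hessian in $y$ at $(p,p)$ is
$$\operatorname{Hess}\phi(p)+\ell^{-1}(H_\pm-I)-4\delta I\ge2\delta I.$$
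So $\Psi(x,\cdot)$ is convex on a small ball about $p$, for every $x$ in that ball. Hence $\Psi\ge0$ there. $\square$

**Proposition 3.5.** *Under the assumptions of this subsection, there is a saddle at $p$.*

*Proof.* Take $\phi_\pm=\pm v_1+\frac12q(v)-\delta v_2^2$ and $h=\max\{\phi_+,\phi_-\}$. Let $\xi_x=\xi_x^\phi$, where $\phi\in\{\phi_+,\phi_-\}$ attains the maximum at $x$. Lemma 3.4 gives (3.1) on a small ball.

Along $c(t)=\exp_p(te_2)$ both functions equal $-\delta t^2$, so (S1) holds. For $t>0$, the function $\tau\mapsto\langle\xi_{c(t)},\overrightarrow{c(t)c(\tau)}\rangle$ vanishes at $t$ and has derivative $-2\delta t$ there. This gives (S2). $\square$

### 3.3. Singular points

**Proposition 3.6.** *A polyhedral space with Euclidean cells that is not a building has a saddle.*

*Proof.* Take the link $L$ and the points $\alpha_1,\alpha_2$ from Lemma 2.4, and let $p$ be an interior point of the corresponding cell. Rescaling the metric preserves the existence of saddles. So we may identify $B(p,2)$ with the ball about the origin in $\mathbb R^m\times C$, where $m$ is the dimension of the cell and $C$ is the Euclidean cone over $L$.

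It suffices to work in $C$. Indeed, we extend $h$ independently of the first coordinate and use vectors whose two ends have the same first coordinate. The pairings are then unchanged.

Let $o$ be the apex, and identify $L$ with the unit sphere of $C$. Write $y=|y|\hat y$ with $\hat y\in L$, and put
$$z\cdot y:=\langle\overrightarrow{oz},\overrightarrow{oy}\rangle=|z||y|\cos\min\{\pi,d(\hat z,\hat y)\}.$$
Choose $\varepsilon\in(0,\frac1{10}]$ with $d(\alpha_1,\alpha_2)\ge\pi+3\varepsilon$, and put $r=\sin^2(\varepsilon/2)$. Let $\theta_i(y)=d(\alpha_i,\hat y)$. The sets $U_i=\{y\ne o:\theta_i(y)<\frac\pi2+\varepsilon\}$ are disjoint. Define
$$h(y):=\begin{cases}|y|\sin(\theta_i(y)-\varepsilon)&\text{if }y\in U_i\text{ and }\alpha_i\text{ is not isolated},\\ -|y|/2&\text{if }y\in U_2\text{ and }\alpha_2\text{ is isolated},\\ |y|&\text{if }y\notin U_1\cup U_2.\end{cases}$$

For $\xi=s\overrightarrow{xu}$, expansion of the squared distances gives
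$$\langle\xi,\overrightarrow{xy}\rangle=S(y)-S(x),\qquad S(y):=s(u\cdot y-x\cdot y).$$
For each $x$ with $|x|\le r$, we shall choose $s$ and $u$ so that $|u|\le1+|x|$, $|\xi|\le1$, $S(x)=h(x)$ and $S\le h$. This gives (3.1). Since $S(y)\le|y|$ by (2.1), the inequality $S\le h$ needs checking only on $U_1\cup U_2$.

*Case 1: $x\notin U_1\cup U_2$.* Let $\nu=\hat x$. If $x=o$, take instead any $\nu\in L$ with $d(\nu,\alpha_1)=\frac\pi2+\varepsilon$. Put $u=(|x|+1)\nu$ and $s=1$. Then $S(y)=\nu\cdot y$ and $S(x)=|x|$.

For $y\in U_i$ we have $d(\nu,\hat y)\ge\frac\pi2+\varepsilon-\theta_i(y)$, so $S(y)\le|y|\sin(\theta_i(y)-\varepsilon)$. If $\alpha_2$ is isolated, then $S(y)=-|y|$ on $U_2$. Thus $S\le h$.

*Case 2: $x\in U_i$ and $\alpha_i$ is not isolated.* Choose a geodesic of length $\frac\pi2+\varepsilon$ in $L$ that starts at $\alpha_i$ and passes through $\hat x$. Call its endpoint $\nu$. The cone over it is a convex planar sector, in which $x=a\alpha_i+b\nu$ with $a,b\ge0$. Put $u=x+\nu$ and $s=1$. Then $S(x)=\nu\cdot x=h(x)$.

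Let $y\in U_i$, and let $\bar y$ be the point of the sector with $|\bar y|=|y|$ and $\theta_i(\bar y)=\theta_i(y)$. The triangle inequality in $L$ gives $z\cdot y\le z\cdot\bar y$ for $z$ in the sector, with equality on the ray through $\alpha_i$. Hence $\psi(t):=(a\alpha_i+t\nu)\cdot y$ satisfies
$$\psi(t)-\psi(0)\le t\,\nu\cdot\bar y=t\,h(y),\qquad t\ge0.$$
By (CN), $\psi$ is concave. Therefore $S(y)=\psi(b+1)-\psi(b)\le\psi(1)-\psi(0)\le h(y)$.

Now let $y\in U_j$ with $j\ne i$. Since $\rho(u,\nu)=|x|\le r$, inequality (2.1) gives $S(y)\le\nu\cdot y+2r|y|$. If $\alpha_j$ is isolated, then $\nu\cdot y=-|y|$ and we are done. Otherwise, with $\theta=\theta_j(y)$, we have $d(\nu,\hat y)\ge\frac\pi2+2\varepsilon-\theta$. So $\nu\cdot y\le|y|\sin(\theta-2\varepsilon)$. It remains to observe that
$$\sin(\theta-\varepsilon)-\sin(\theta-2\varepsilon)=2\cos\!\big(\theta-\tfrac{3\varepsilon}2\big)\sin\tfrac\varepsilon2\ge2r.$$

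*Case 3: $x\in U_2$ and $\alpha_2$ is isolated.* Choose $u\in L$ with $d(u,\alpha_1)=\pi$, and put $s=1/(2+2|x|)$. Then $|\xi|=\frac12$, and $S(y)=-|y|/2=h(y)$ on $U_2$. For $y\in U_1$ and $\theta=\theta_1(y)$ we have $d(u,\hat y)\ge\pi-\theta$. Hence
$$\frac{S(y)}{|y|}\le\frac{-\cos\theta+|x|}{2(1+|x|)}\le-\tfrac12\cos\theta+r\le\sin(\theta-\varepsilon).$$
The last step uses $\sin\theta+\frac12\cos\theta\ge\frac12>r+\varepsilon$ on $[0,\frac\pi2+\varepsilon]$.

Finally, the rays through $\alpha_1$ and $\alpha_2$ form a geodesic. At each of its points with $0<|x|\le r$ we have $h(x)<0$ and $\langle\xi_x,\overrightarrow{xo}\rangle=-h(x)>0$. This proves (S1) and (S2). $\square$

## 4. Equilibrium Problems without Solutions

The existence theorem [9, Theorem 4.1] uses the following coercivity condition, along with convexity and semicontinuity assumptions.

(A4) There are a compact set $Q$ and a point $y_0\in Q$ such that $F(x,y_0)<0$ for all $x\notin Q$.

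A *dual solution* is a point $z$ with $F(y,z)\le0$ for all $y$. By monotonicity, zeros of $A$ and equilibria of $F_A$ are dual solutions for $F_A$. We show that maximal monotonicity cannot take the place of the convexity and semicontinuity assumptions.

**Theorem 4.1.** *Every non-flat Hadamard manifold $X$ carries a maximally monotone vector field $A$ with $\operatorname{dom}A=X$ such that $F_A$ satisfies (A4) and has no dual solution. In particular, $A$ has no zero and $F_A$ has no equilibrium.*

*Proof.* Choose $p$ and $\delta$ as in Section 3.2, and put
$$\phi_\pm=\pm(v_1-\delta v_2^2)+\tfrac12q(v)+\tfrac\delta4v_2^2,\qquad h=\max\{\phi_+,\phi_-\}.$$
Note that $h>0$ away from $p$. Take $B=B(p,r)$ so small that, on $B$, both functions satisfy (3.2), $|\nabla\phi_\pm|\le M:=2$, and $\operatorname{Hess}\phi_+\ge-4\delta I$. Let $\xi_x=\xi_x^\phi$ for a function $\phi$ attaining the maximum at $x$. Then
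$$\langle\xi_x,\overrightarrow{xy}\rangle\le h(y)-h(x)-2\delta\rho^2(x,y),\qquad x,y\in B.\tag{4.1}$$
Lemma 3.1 gives a monotone vector field $\tilde\xi$ with full domain.

*Step 1: excluding the points $z\ne p$.* Let $z$ have coordinates $v$, and let $x_\tau$ have coordinates $(\tau^2v_1,\tau v_2,\dots,\tau v_n)$ for $0<\tau<1$. Then $\rho(p,x_\tau)\le\tau\rho(p,z)$, and $h(x_\tau)\le\tau^2h(z)$ if $z\in B$. So, as $\tau\uparrow1$, we have $\rho(x_\tau,z)=O(1-\tau)$ and $\tilde h(z)-\tilde h(x_\tau)\ge c_z(1-\tau)$ for some $c_z>0$.

Along a sequence $\tau\uparrow1$, the vector $\tilde\xi_{x_\tau}$ comes from one fixed function $\phi\in\{\phi_+,\phi_-,k\}$. By continuity, $\phi(z)=\tilde h(z)$. The pairing associated with $\phi$ is smooth near $(z,z)$, and on the diagonal its gradient in the second variable is $\nabla\phi$. Taylor's formula therefore gives
$$\langle\tilde\xi_{x_\tau},\overrightarrow{x_\tau z}\rangle=\tilde h(z)-\tilde h(x_\tau)+O((1-\tau)^2)>0$$
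far enough along this sequence. So $z$ is not a dual solution for any monotone extension of $\tilde\xi$.

*Step 2: excluding $p$.* Let $y$ have coordinates $(\delta t^2,t,0,\dots,0)$. The derivative of $\lambda\mapsto\phi_+(\gamma_{p,y}(\lambda))$ at $1$ is $-\frac\delta2t^2+\delta^2t^4$. Fix $t>0$ so small that this is negative and $\rho(p,y)\le r/4$. Put
$$\eta:=\tau^{-1}\overrightarrow{yu},\qquad u=\exp_y(\tau\nabla\phi_+(y)).$$
By angle comparison, $\langle\eta,\overrightarrow{yx}\rangle$ is at most the Riemannian product of $\nabla\phi_+(y)$ and $\exp_y^{-1}x$. It tends to that product as $\tau\downarrow0$. We may thus fix $\tau$ with $\langle\eta,\overrightarrow{yp}\rangle>0$.

We claim that adjoining $(y,\eta)$ to $\tilde\xi$ preserves monotonicity. Since $h(y)=\phi_+(y)$, the Hessian bound gives
$$\langle\eta,\overrightarrow{yx}\rangle\le h(x)-h(y)+2\delta\rho^2(x,y),\qquad x\in B.$$
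Together with (4.1), this handles the points where $\tilde\xi_x=\xi_x$. At the other points $\rho(p,x)\ge r/2$, and Lemma 2.1 gives
$$\langle3M\zeta_x,\overrightarrow{xy}\rangle+\langle\eta,\overrightarrow{yx}\rangle\le3M(\rho(p,y)-\rho(p,x))+M(\rho(p,x)+\rho(p,y))\le0.$$
Let $A$ be a maximal extension of the enlarged field. Then $F_A$ has no dual solution.

*Step 3: coercivity.* Let $\rho(p,x)>2r$ and $\xi\in A(x)$. Take $x'\in[p,x]$ with $\rho(p,x')=2r$. Since $\langle\zeta_{x'},\overrightarrow{x'x}\rangle=\rho(x',x)$, monotonicity gives $\langle\xi,\overrightarrow{xx'}\rangle\le-3M\rho(x,x')$. By (2.2), $F_A(x,p)\le-3M\rho(x,p)$. So (A4) holds with $Q=B(p,2r)$ and $y_0=p$. $\square$

## 5. Resolvents on Euclidean Buildings

In this section $X$ is a Euclidean building in the sense of Definition 2.3, and $A$ is a monotone vector field with $\operatorname{dom}A=X$. For each $x$, fix $\xi_x=s_x\overrightarrow{xu_x}\in A(x)$ with $s_x>0$, writing $\mathbf0$ as $\overrightarrow{xx}$. Put $f_x(y):=\langle\xi_x,\overrightarrow{xy}\rangle$.

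Identify an apartment $E$ with $\mathbb R^n$. If $x$ is interior to a chamber $\sigma\subset E$, Lemma 2.5 provides a vector $V(x)$ with
$$f_x(y)=V(x)\cdot(y-x),\qquad y\in\sigma.$$
This formula may fail outside $\sigma$. The full domain nevertheless forces monotonicity of $V$ on all of $E$.

### 5.1. Monotonicity on apartments

**Lemma 5.1.** *For all regular $x,y\in E$, we have $(V(y)-V(x))\cdot(y-x)\ge0$.*

*Proof.* Within one chamber this is the monotonicity of $A$.

Consider chambers $\sigma_1,\sigma_2\subset E$ with a common $(n-1)$-face, and a point $z$ in the relative interior of that face. For $u\in X$, write $\rho(u,\cdot)=|\cdot-a_i|$ on $\sigma_i$. The two expressions agree on the face. So either $a_1=a_2$, or $a_1$ and $a_2$ are distinct mirror images in its hyperplane. Call $u$ *folded* in the second case.

Let $x\in\operatorname{int}\sigma_1$ and $\bar x\in\operatorname{int}\sigma_2$ be mirror images. If $u_x$ is folded, then $\rho(u_x,x)=\rho(u_x,\bar x)$, whence
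$$f_x(\bar x)=\tfrac12s_x\rho^2(x,\bar x)>0.$$
By monotonicity, $u_x$ and $u_{\bar x}$ cannot both be folded. Hence there are regular points $x_j\to z$ for which $f_{x_j}$ is affine on all of $\sigma_1\cup\sigma_2$. For every $y\in\sigma_1\cup\sigma_2$,
$$V(x_j)\cdot(y-x_j)=f_{x_j}(y)\le-f_y(x_j)\longrightarrow-f_y(z).$$

The vectors $V(x_j)$ are bounded. Otherwise, normalizing would give a unit vector $e$ with $e\cdot(y-z)\le0$ on a neighborhood of $z$. A cluster point $v$ satisfies $(V(y)-v)\cdot(y-z)\ge0$ for all regular $y\in\sigma_1\cup\sigma_2$. Consequently, $V\cdot e$ is nondecreasing along the regular points of any segment of direction $e$ that has regular endpoints and avoids the $(n-2)$-skeleton.

For arbitrary regular $x\ne y$, put $e=y-x$. Choose $t\in(0,\frac12)$ so small that $x'=x+te$ and $y'=y-te$ lie in the same open chambers as $x$ and $y$, respectively. There are translations $b_j\to0$ such that $[x'+b_j,y'+b_j]$ avoids the $(n-2)$-skeleton. A monotone map on an open set is locally bounded, so we may assume that $V(x'+b_j)\to v$ and $V(y'+b_j)\to v'$. Then
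$$V(x)\cdot e\le v\cdot e\le v'\cdot e\le V(y)\cdot e.\qquad\square$$

Regular points are dense in $E$, so the same normalization shows that $V$ is bounded near every point of $E$. Let $W_E(z)$ be the set of cluster values of $V(x)$ as regular points $x\in E$ tend to $z$. These sets are nonempty and compact, and $W_E$ is a monotone operator on $E$.

**Lemma 5.2.** *If $y,z\in E$, $\eta\in A(y)$ and $v\in W_E(z)$, then $\langle\eta,\overrightarrow{yz}\rangle\le v\cdot(z-y)$.*

*Proof.* Choose $t\in(0,1)$ such that $y$ and $y'=y+t(z-y)$ lie in one chamber $\sigma\subset E$. For $x\in\operatorname{int}\sigma$, monotonicity gives $\langle\eta,\overrightarrow{yx}\rangle\le V(x)\cdot(x-y)$. Let $x\to y'$ so that $V(x)\to v'\in W_E(y')$. By (2.2) and the monotonicity of $W_E$,
$$t\langle\eta,\overrightarrow{yz}\rangle\le\langle\eta,\overrightarrow{yy'}\rangle\le t\,v'\cdot(z-y)\le t\,v\cdot(z-y).\qquad\square$$

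**Lemma 5.3.** *Let $\eta_i\in A(y_i)$ for $1\le i\le m$, and let $z$ be the barycenter of the $y_i$ with weights $\lambda_i$. Then $\sum_i\lambda_i\langle\eta_i,\overrightarrow{y_iz}\rangle\le0$.*

*Proof.* Take a closed ball $B$ about $z$ so small that every chamber meeting $B$ contains $z$. For an apartment $E\ni z$, define
$$D_E(y):=\max_{v\in W_E(z)}v\cdot(y-z),\qquad y\in E.$$
We claim that if $y\in B$ lies in a chamber $\sigma\subset E$, then
$$D_E(y)=\limsup_{x\to z,\ x\in\operatorname{int}\sigma}V(x)\cdot(y-z).\tag{5.1}$$
The inequality $\ge$ is immediate. Conversely, for $t\in(0,1)$, any cluster value $v'$ of $V|_{\operatorname{int}\sigma}$ at $z+t(y-z)$ satisfies $v'\cdot(y-z)\ge D_E(y)$ by monotonicity. Letting $t\downarrow0$ proves the claim.

The right side of (5.1) does not depend on $E$, and any two chambers containing $y$ lie in one apartment. So the functions $D_E$ agree on their common domains within $B$, and define a function $D:B\to\mathbb R$ with $D(z)=0$. It is continuous, because finitely many chambers cover $B$. It is convex, because any two points of $B$ lie in an apartment through $z$.

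Choose $t\in(0,1)$ with $y_i':=\gamma_{z,y_i}(t)\in B$ for all $i$. The triangle inequality and the convexity of the square give
$$\rho^2(x,y_i)\le t^{-1}\rho^2(x,y_i')+(1-t)\rho^2(z,y_i),\qquad x\in X,$$
with equality at $x=z$. Hence $z$ is also the barycenter of the $y_i'$. Lemma 5.2, applied in an apartment containing $y_i$ and $z$, gives $t\langle\eta_i,\overrightarrow{y_iz}\rangle\le-D(y_i')$. Jensen's inequality on $B$ now yields
$$\textstyle t\sum_i\lambda_i\langle\eta_i,\overrightarrow{y_iz}\rangle\le-D(z)=0.\qquad\square$$

### 5.2. Existence theorems

The remaining step is the classical passage from the KKM lemma to Minty's theorem, used also in [4, Theorem 4.10]. We run it with barycenters in place of convex hulls.

**Theorem 5.4.** *On a Euclidean building in the sense of Definition 2.3, every maximally monotone vector field with full domain satisfies the surjectivity condition.*

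*Proof.* Fix $w\in X$ and $\mu>0$. For $\eta\in A(y)$, put
$$G(y,\eta):=\{z\in X:\langle\overrightarrow{zw},\overrightarrow{zy}\rangle+\mu\langle\eta,\overrightarrow{yz}\rangle\le0\}.$$
The first term grows quadratically in $z$ and the second is Lipschitz. So this closed set is bounded, and hence compact.

Take finitely many pairs $(y_i,\eta_i)$, and let $b(\lambda)$ be the barycenter of the $y_i$ with weights $\lambda$. By (2.3) and Lemma 5.3, $b(\lambda)\in G(y_i,\eta_i)$ for some $i$ with $\lambda_i>0$. The KKM lemma gives a common point of the closed subsets $b^{-1}(G(y_i,\eta_i))$ of the simplex of weights.

By compactness, some $z$ belongs to every $G(y,\eta)$. Maximality gives $\mu^{-1}\overrightarrow{zw}\in A(z)$. $\square$

**Corollary 5.5.** *Let $X$ and $A$ be as in Theorem 5.4. If $F_A$ satisfies (A4), then $A$ has a zero. If $A$ has a zero and the steps $\lambda_k$ are bounded away from $0$, then the sequence $x^k=R_{\lambda_kA}(x^{k-1})$ is well defined and converges to a zero, for every $x^0\in X$.*

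*Proof.* For $z_\mu=R_{\mu A}(y_0)$ we have $F_A(z_\mu,y_0)\ge0$, so $z_\mu\in Q$. A cluster point $z$ as $\mu\to\infty$ satisfies $\langle\eta,\overrightarrow{yz}\rangle\le0$ whenever $\eta\in A(y)$. By maximality, it is a zero.

The second assertion follows from Theorem 5.4 and [9, Corollary 7.8]. Indeed, a proper space is reflexive in the sense of [9], and $\Delta$-convergence in it is metric convergence. $\square$

**Proposition 5.6.** *On a Euclidean building in the sense of Definition 2.3, every function $g:X\to\mathbb R$ with $\operatorname{dom}\partial g=X$ is convex.*

*Proof.* Take $A=\partial g$. Since $g=\sup_x(g(x)+f_x)$, Lemma 2.5 shows that $g$ is convex and lower semicontinuous on each chamber. A finite convex function on a simplex is upper semicontinuous [13, Theorem 10.2], so $g$ is continuous.

At a regular point $x$, the vector $V(x)$ is a subgradient of the restriction of $g$ to the chamber of $x$. By Lemma 5.1, $g$ is therefore convex on every segment of an apartment that has only finitely many non-regular points. Such segments are dense among the segments of the apartment, and every geodesic segment of $X$ lies in an apartment. $\square$

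## 6. The Characterization

**Theorem 6.1.** *Let $X$ be a finite-dimensional Hadamard manifold, or a geodesically complete, locally finite CAT(0) complex with finitely many shapes of cells of constant curvature $\kappa\le0$. The following are equivalent:*

1. *$X$ is a Euclidean building.*
2. *Every maximally monotone vector field with full domain satisfies the surjectivity condition.*
3. *Every maximally monotone vector field with full domain has a convex zero set.*
4. *Every function $g:X\to\mathbb R$ with $\operatorname{dom}\partial g=X$ is convex.*

*If these conditions fail, there are a maximally monotone vector field $A$ with full domain and $A^{-1}\mathbf0\ne\varnothing$, and a point $w$, such that $R_{\mu A}(w)=\varnothing$ for every $\mu>0$.*

*Proof.* Condition (1) implies (2) by Theorem 5.4, and (4) by Proposition 5.6. Lemma 2.2(1) shows that (2) implies (3).

Suppose that (1) fails. If $X$ is a manifold, or has a maximal hyperbolic cell of dimension at least two, it has a saddle by Proposition 3.5. Otherwise its cells are Euclidean, and Proposition 3.6 provides a saddle. Take $g$ and $w$ from Proposition 3.3, and let $A$ be a maximal extension of $\partial g$. This disproves (2), (3) and (4), and proves the last assertion. $\square$

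Both restrictions on $A$ in Theorem 5.4 are needed on every building other than $\mathbb R^n$. The next result shows this, and extends Chaipunya's negative answer on the tripod [4, Theorem 3.3] to all non-flat spaces. The underlying relation between flatness and convexity of the pairing is known; see [12].

**Proposition 6.2.** *Every non-flat Hadamard space carries a maximally monotone vector field, not necessarily with full domain, that violates the surjectivity condition. It also carries a maximal monotone $X^*$-valued operator with full domain that violates it.*

*Proof.* Take a triangle for which (CN) is strict somewhere. Let $c:[0,l]\to X$ parametrize its longest side at unit speed, let $u$ be the opposite vertex, and put $\psi(t)=\rho^2(u,c(t))$. The comparison angles at the ends of $c$ are acute, so $\psi$ is minimized at an interior point $t_0$.

The function $\psi(t)-(t-t_0)^2$ is convex and is also minimized at $t_0$. If it were constant, the first variation formula and the flat triangle lemma [3, II.3.6 and II.2.9] would make the triangle flat. So, reversing $c$ if necessary, $\psi(l)>\psi(t_0)+(l-t_0)^2$.

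Put $b=c(l)$, $w=c(t_0)$ and $y=c(t)$, where $t<t_0$ is close to $t_0$. The function $\Theta(z):=\langle\overrightarrow{yu},\overrightarrow{yz}\rangle$ satisfies
$$\Theta(b)<0=\Theta(y)<\Theta(w).$$
Assign the value $\mathbf0$ to all points with $\Theta\le0$, and the value $\overrightarrow{yu}$ to all points with $\Theta\ge0$. This gives a monotone operator with full domain. Its three pairs $(y,\mathbf0)$, $(b,\mathbf0)$ and $(y,\overrightarrow{yu})$ form a vector field. Lemma 2.2(2) applies to every monotone extension of either. $\square$

## Conclusion and Remarks

For Hadamard manifolds and the polyhedral spaces considered here, maximality can replace the surjectivity assumption in [9, Corollary 7.8] exactly on Euclidean buildings. On all the others, the proximal algorithm may be unable to take its first step, whatever the step size. The obstruction is local: one point of negative curvature suffices, as does one link of positive dimension and diameter greater than $\pi$.

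The proofs leave three questions open.

**Question 1.** Which proper, geodesically complete Hadamard spaces outside the two classes of Theorem 6.1 satisfy its condition (2)?

**Question 2.** Does Theorem 5.4 hold for Euclidean buildings that are not locally finite, or not discrete?

**Question 3.** Does the example of Theorem 4.1 have an analogue on every polyhedral space that is not a building?
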